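# Sequential and Batched Learning under Noise: Linearly Many Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive learner chooses experiments, observes their outcomes, and makes a decision about an unknown model, which is one of $N$ candidates. When outcomes are noiseless, $O(\log N)$ rounds of parallel experiments match the best sequential learner up to a constant factor. We show that noise raises this number exponentially, to $\Theta(N)$. More precisely, for every $r\ge C\log N$ and constant error, the worst-case factor in sample complexity lost by using only $r$ rounds is
$$\Theta\big(1+\log_+(N/r)\big).$$
We prove three results. (1) For every problem, $N\cdot\mathrm{poly}(1/\varepsilon)$ rounds come within $\varepsilon$ of the optimal Bayes risk, however long the sequential procedure runs. (2) With $r$ rounds, the factor displayed above always suffices. (3) This factor is necessary. Up to a $\log\log(N/r)$ factor, it is necessary even for identifying the model.

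## 1 Introduction

Many learning problems let the learner choose its data. It may select a medical test, request a label, deploy a policy for an episode, or send a randomizer to a user. The most economical procedures are sequential: each choice depends on all earlier outcomes [6]. Outcomes often arrive slowly, however, so experiments are run in batches. The number of rounds is then a resource alongside the number of samples.

Existing results suggest that few rounds are enough. For a fixed testing problem with vanishing error probability, two phases are asymptotically optimal [12, 16]. The best of $n$ coins can be found at the optimal worst-case rate in about $\log^* n$ rounds [1]. Ghuge, Gupta and Nagarajan [10] ask how closely a few rounds can approximate full adaptivity, and give nearly tight answers when the unknown scenario determines every outcome. In that setting logarithmically many rounds suffice. None of these results covers arbitrary noisy experiments at moderate confidence. We therefore ask:

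> *How many rounds does a learner with $N$ candidate models need to match the sample complexity of the best sequential learner, and what does it lose with fewer?*

We answer both parts up to constant factors, for every number of rounds above $C\log N$. We assume nothing about the experiments or the noise.

1. We show that $O(N)$ rounds always suffice (Theorem 2). We know of no earlier bound for general noisy experiments that gives a constant factor and is independent of the length of the sequential procedure.

2. We give a procedure, Shortlist-and-Plan, that uses $r$ rounds and loses a factor $O(1+\log_+(N/r))$ (Theorem 4).

3. We construct problems on which every $r$-round procedure loses a factor $\Omega(\log(N/r))$ (Theorem 5). Thus $o(N)$ rounds do not give a constant factor, and in the worst case $N^{0.99}$ rounds are no better than $C\log N$ rounds. No noiseless example can show this.

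## 2 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$ and $\log_+x=\max\{0,\log x\}$. Total variation distance is $\mathrm{TV}$, and relative entropy is $\mathrm{KL}$.

**Learning problems.** A problem has a known set $\mathcal M$ of $N\ge2$ models and countable sets of queries $x$, outcomes $y$ and decisions $z$. Under model $m$, each use of query $x$ returns an independent outcome drawn from $P_m(\cdot\mid x)$. Decision $z$ has loss $\ell_m(z)\in[0,1]$. In an *identification problem*, decisions are models and $\ell_m(z)=\mathbb 1\{z\ne m\}$. The squared Hellinger distance between two models at a query is
$$d_x(m,a)=1-\sum_y\sqrt{P_m(y\mid x)P_a(y\mid x)}.$$

**Rounds and the price of batching.** In each round, a procedure submits a finite list of queries, possibly with repetitions, and then sees their outcomes. Procedures may be randomized. Let $Q_r(\delta)$ be the least $n\ge1$ such that some procedure always uses at most $r$ rounds and $n$ queries, and has expected loss at most $\delta$ under every model. Let $Q(\delta)$ be the same quantity with no limit on rounds. The *price of batching* is
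$$\Gamma(N,r)=\sup\frac{Q_r(1/3)}{Q(1/4)},$$
where the supremum is over problems with at most $N$ models and $Q(1/4)<\infty$. For identification, the difference between the two error levels is immaterial, because parallel copies can be combined by majority vote.

**The noiseless case.** The following folklore halving argument is our baseline.

**Proposition 1.** *If every $P_m(\cdot\mid x)$ is a point mass, then $Q_r(\delta)\le4Q(\delta)$ for $r\ge2\lceil\log_2N\rceil$.*

*Proof.* Let $H=Q(\delta)$ and $L=\lceil\log_2N\rceil$. We may assume $H>L$. Fix the seed of an optimal procedure. In each round, simulate its next $\lceil H/L\rceil$ steps. Guess each outcome by plurality among the models consistent with all real and guessed outcomes so far. Submit these queries. If every guess is right, advance the simulation. Otherwise at least half of the surviving models are eliminated. Each case occurs at most $L$ times. ∎

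## 3 Batched Learning with Linearly Many Rounds

We first replace the budgets by prices. Under model $m$, query $x$ has price $c_m(x)\ge0$, and $C_m$ denotes the total price of a run. We say that the models have $k$ *types* if they can be split into $k$ groups whose members have identical outcome distributions. Members of a type may differ in losses and prices. Every problem has at most $N$ types.

For weights $w\in\mathbb R_+^{\mathcal M}$ and a price $\gamma>0$ per round, define
$$U(w)=\inf_{\text{procedures}}\ \sum_m w_m\,\mathbb E_m\min\{1,\ \ell_m(z)+C_m+\gamma\cdot\#\text{rounds}\}.$$

We compare $U$ with sequential procedures that pay nothing for rounds and may also *write off* models at any time. Under a model that is written off, the procedure pays $1$ at once, and pays no further price and no loss. Let $V_H(w)$ be the infimum of the $w$-weighted expected payment (prices, write-offs and loss) of such procedures with at most $H$ queries.

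**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon=\mathrm{poly}(1/\varepsilon)$ with the following property. If the models have $k$ types and $\gamma=1/(C_\varepsilon k)$, then for every prior $u$ and every $H$,*
$$U(u)<V_H(u)+\varepsilon .$$

A run with more than $1/\gamma$ rounds already has the maximal cost, so it can be cut off for free. Theorem 2 therefore bounds the number of rounds. In Chernoff's formulation of sequential design, it gives the following.

**Corollary 3.** *Suppose that query prices do not depend on the model. For every prior, some procedure with $N\cdot\mathrm{poly}(1/\varepsilon)$ rounds has expected loss plus total price within $\varepsilon$ of the sequential optimum.*

The proof, in Appendix A, rests on the following idea. A batched learner can repeat a query $n$ times in one round. So $n$ repetitions lower the expected value of $U$ by at most $\gamma$ plus their price. We want the *first* repetition to lower it by only about a $1/n$ share of that amount, since then no sequential procedure can gain much.

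This can fail at the kinks of $U$. It holds after we smooth $U$ by perturbing the log-weights at random, provided the batch moves the log-weights only a little. We charge that movement to a logarithmic barrier, whose total range is linear in $k$.

## 4 Batched Learning with Fewer Rounds: A Tight Trade-off

### 4.1 Shortlist-and-Plan: Algorithm and Analysis

Fix a sequential procedure $\mathbb A$ that makes exactly $H$ queries $x_1,\dots,x_H$. Let $\mathbb P_m$ be the law of its transcript under model $m$, including its seed and decision. With $\theta=1/16$, define
$$S_h(m,a)=\sum_{i\le h}d_{x_i}(m,a),\qquad \Delta(m,a)=\mathbb E_m\min\{\theta,S_H(m,a)\}.$$
If $\Delta(m,a)$ is small, then $\mathbb A$ can hardly tell $m$ from $a$.

Algorithm 1 first finds a list of $O(k)$ models, one of which is close to the truth in this sense. It then applies Theorem 2 with the listed models as the types.

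> **Algorithm 1: Shortlist-and-Plan**
>
> **Input:** procedure $\mathbb A$, prior $u$, integer $k\in[N]$, accuracy $\varepsilon\le1/4$.
>
> 1. Set $\eta=\varepsilon^3$, $n=\lceil960H/\eta\rceil$, $J=\lceil\log_2(N/(k\varepsilon))\rceil$ and $w_0\equiv1$.
> 2. **For** $i=1,\dots,J$:
>    - Generate $n$ queries independently. For each one, draw a model $b$ with probability proportional to $w_{i-1}(b)$, simulate $\mathbb A$ against $b$, and keep the query from a uniformly random step.
>    - Submit them as one round. Set $w_i(a)=w_{i-1}(a)\prod_{(x,y)}\sqrt{P_a(y\mid x)}$, where the product is over the $n$ results.
> 3. Draw a list of $\lceil(k+1)\ln(1/\varepsilon)\rceil$ models independently, with probabilities proportional to $w_J$. For each $m$, let $a(m)$ be a listed model that minimizes $\Delta(m,\cdot)$.
> 4. Form a *surrogate problem* in which $m$ produces outcomes as $a(m)$ does, keeps its loss $\ell_m$, and has prices $c_m(x)=\varepsilon/H+d_x(m,a(m))/\varepsilon^2$.
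> 5. Apply Theorem 2 to the surrogate problem and the current posterior of $u$. Run the resulting procedure on the real source. If it is about to exceed $H/\varepsilon$ queries or $1/\gamma$ rounds, stop with an arbitrary decision.

The second term of $c_m(x)$ discourages queries on which a model differs from its representative. This lets us transfer the guarantee from the surrogate problem to the real one. A minimax argument then removes the prior.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $C'_\varepsilon=\mathrm{poly}(1/\varepsilon)$ such that, for every problem with $N$ models, every $\delta$ and every $r\ge C'_\varepsilon\log N$,*
$$Q_r(\delta+\varepsilon)\le C'_\varepsilon\big(1+\log_+(N/r)\big)\,Q(\delta).$$

The proof is in Appendix B. Step 2 works because of a symmetry. Of two models that are both far from the truth, at least one is exposed by the queries simulated under the other. Averaging over pairs shows that each round halves a suitable potential.

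### 4.2 On the Necessity of Many Rounds

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following hold whenever $1\le r\le N/C$.*

*(a) Some problem with at most $N$ models has*
$$Q_r(1/3)\ge c\log(N/r)\cdot Q(0).$$

*(b) Some identification problem with at most $N$ models has*
$$Q_r(1/3)\ge c\,\frac{\log(N/r)}{\log\log(N/r)}\cdot Q(1/4).$$

*In both cases the sequential complexity is finite.*

Theorems 4 and 5(a) give our main result.

**Corollary 6.** *There is an absolute constant $C$ such that $\Gamma(N,r)=\Theta(1+\log_+(N/r))$ for all $r\ge C\log N$. As $N\to\infty$, $\Gamma(N,r)$ stays bounded if and only if $r=\Omega(N)$.*

**The construction.** There are $H$ levels, and one unknown level holds a secret key. A query names a level and a color. It returns a random position of that color and a symbol. At the secret level the symbol comes from the key, and elsewhere it is noise.

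The learner must submit one position and one symbol per level, and must be right at the secret level. The color required at each level is a hash of the positions submitted at earlier levels. A sequential learner simply submits what it observes, without learning the key or its level.

A batched learner cannot predict the required colors. When the hash is a list tree code, it also cannot assemble a valid submission from unrelated observations. It must instead learn the key, which takes $\Omega(\log(N/H))$ queries at a constant fraction of the levels. Appendix C gives the proof.

## 5 Related Work

**Sequential design of experiments** goes back to Chernoff [6]. Kiefer and Sacks [12] and Naghshvar and Javidi [16] obtain asymptotically optimal procedures with coarse adaptation, for a fixed problem and vanishing error. Gan, Jia and Li [9] give approximation algorithms for fully sequential procedures and for procedures with a fixed query order. General interactive decision making is studied in [5, 8], without limits on rounds.

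**Limited adaptivity** has been studied for best-arm selection [1], property testing [4] and stochastic covering [2, 10]. For covering with $s$ scenarios, [10] shows that the $r$-round gap is about $s^{1/r}$, up to polynomial factors in $r$ and logarithmic factors. A scenario fixes all outcomes, so encoding noise in the scenarios makes $s$ exponential in the query budget. Proposition 1 and Theorem 5 show that the noisy and noiseless answers differ.

**Techniques.** The symmetry used in Step 2 was proved for deterministic policies in imitation learning by Li and Zhang [15], in their symmetric evaluation lemma. They also analyze the device of querying one random step per rollout. Lee, Gil and Kang [14, Theorem 3] prove the stochastic version, of which Lemma 9(c) is a variant. If the model is read as the expert and $\mathbb A$ as the dynamics, their Theorem 4 already yields a factor $O(\log N)$ in $O(\log N)$ rounds. We do not claim that special case as new. Square-root likelihood weights are due to [5, 19], and inequalities like Lemma 14 appear in [7, 11, 14].

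Smoothing the value function of a restricted control problem is Krylov's method [13] for piecewise-constant controls of diffusions. Our use of it needs a bound for arbitrary outcome distributions that is linear in the dimension. Tree codes are due to Schulman [18], and Lemma 11 is the list version of Braverman and Efremenko [3]. The keys form an almost $(t+1)$-wise independent family in the sense of [17]. We prove every such tool in the form we use.

## 6 Conclusion

With noise, matching the best sequential learner takes $\Theta(N)$ rounds in the worst case. A learner that accepts a large factor $\lambda$ in samples needs $N2^{-\Theta(\lambda)}$ rounds, until this number falls to order $\log N$.

**Limitations:** Our upper bounds allow a small additive increase in error, and they do not cover $r<C\log N$. Step 5 solves a dynamic program, and we make no claim that it is computationally efficient. For identification, the threshold $\Theta(N)$ is tight, but below it our bounds differ by a factor $\log\log(N/r)$.

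## Appendix A Proof for Theorem 2

### A.1 Preliminaries: Experiments, Smoothing and the Barrier

Fix $\sigma\in(0,1/4]$ and set
$$\rho=\sigma/k,\qquad \gamma=\sigma^3\rho,\qquad b=1+2\sigma.$$
Write $|w|=\sum_mw_m$, and let $W_j$ be the total weight of type $j$. For $v\in\mathbb R_+^k$, the vector $w\odot v$ multiplies each weight of type $j$ by $v_j$. A function $f$ is *homogeneous* if $f(sw)=sf(w)$ for all $s\ge0$.

**Experiments.** An experiment is a tuple $P=(P_1,\dots,P_k)$ of outcome distributions. It acts on functions by
$$T_Pf(w)=\sum_yf(w\odot P(y)).$$
This operator preserves inequalities and fixes linear functions. We write $T_x$ for the operator of query $x$.

The function $U$ is an infimum of linear functions with coefficients in $[0,1]$. It is therefore homogeneous and $1$-Lipschitz in $\ell_1$. For the same reason, $U\ge T_PU$ for every experiment $P$, whether or not $P$ is available as a query. Repeating $x$ exactly $n$ times in one round and then continuing near-optimally gives
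$$U(w)\le\gamma|w|+n\langle c(x),w\rangle+T_x^nU(w).$$

**Smoothing.** Let $\zeta_1,\dots,\zeta_k$ be independent, each with density $1/(\pi\sigma\cosh(z/\sigma))$. Define $\bar f(w)=\mathbb E f(w\odot e^\zeta)$. Smoothing commutes with every $T_P$. Since $1/\cosh z\le2e^{-|z|}$,
$$\mathbb E|e^{\zeta_j}-1|\le\frac4\pi\cdot\frac{\sigma}{1-\sigma}\le2\sigma.$$
Hence $|\bar U(w)-U(w)|\le2\sigma|w|$, the function $\bar U$ is $b$-Lipschitz, and
$$\bar U(w)\le b\gamma|w|+bn\langle c(x),w\rangle+T_x^n\bar U(w).\tag{1}$$

**The barrier.** Let $\psi(s)=s$ for $s\le1$ and $\psi(s)=1+\ln s$ for $s\ge1$. Define $\Psi(0)=0$ and
$$\Psi(w)=|w|\sum_{j=1}^k\psi\Big(\frac{W_j}{\rho|w|}\Big).$$
The function $\psi$ is concave and increasing with $\psi(0)=0$, so $\Psi$ is nondecreasing in every weight. By Jensen's inequality,
$$\Psi(w)\le k\big(1+\ln(1/\sigma)\big)|w|.\tag{2}$$
Call $w$ *balanced* if every nonzero $W_j$ is at least $2\rho|w|$.

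### A.2 The Gain from a Single Query

**Lemma 7.** *Let $P_1,\dots,P_k$ and $R$ be distributions with a common support, and suppose $K=\sum_j\mathrm{KL}(R\|P_j)<\infty$. Every continuous homogeneous $f\ge0$ satisfies $T_P\bar f\ge e^{-4K/\sigma^2}\bar f$ everywhere.*

*Proof.* Draw $y\sim R$ and put $v_j=\ln(P_j(y)/R(y))$. Then $\mathbb Ee^{v_j}=1$ and $\mathbb Ev_j=-\mathrm{KL}(R\|P_j)$. Let $p$ be the density of $\zeta$. By homogeneity and a change of variables,
$$T_P\bar f(w)=\mathbb E\bar f(w\odot e^v)=\int f(w\odot e^z)\,\mathbb E[p(z-v)]\,dz.$$

The function $g(z)=\ln\cosh(z/\sigma)$ has $|g'|\le1/\sigma$ and $g''\le1/\sigma^2$. Therefore
$$g(z_j-v_j)-g(z_j)\le-g'(z_j)v_j+\sigma^{-2}\min\{v_j^2/2,\ 2|v_j|\}.$$

For every real $s$ we have $\min\{s^2/2,2|s|\}\le3(e^s-1-s)$. Indeed, $(e^s-1-s)/s^2$ is increasing and exceeds $3/16$ at $s=-4$. For $s\le-4$, we have $e^s-1-s\ge3|s|/4$.

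Summing over $j$ and taking expectations gives
$$\mathbb E\ln\frac{p(z)}{p(z-v)}\le\frac K\sigma+\frac{3K}{\sigma^2}\le\frac{4K}{\sigma^2}.$$
By Jensen's inequality, $\mathbb E[p(z-v)]\ge e^{-4K/\sigma^2}p(z)$ for every $z$. The claim follows because $f\ge0$. ∎

**Lemma 8.** *For every balanced $w$ and every query $x$,*
$$\bar U(w)-T_x\bar U(w)\le(1+4\sigma)\langle c(x),w\rangle+22\rho\,\big(\Psi(w)-T_x\Psi(w)\big).$$

*Proof.* By homogeneity, assume $|w|=1$. Let $P$ be the experiment of $x$. Put $R=\sum_jW_jP_j$ and $I=\Psi(w)-T_x\Psi(w)$. The divergences $\mathrm{KL}(R\|P_j)$ may be infinite, so we first replace $P$ by a nearby experiment $\tilde P$.

If $W_j=0$, set $\tilde P_j=R$. Otherwise put $\lambda_j=\rho/W_j\le1/2$ and
$$e_j=\sum_y\big(\lambda_jR(y)-P_j(y)\big)_+,\qquad \tilde P_j=\frac{\max\{P_j,\lambda_jR\}}{1+e_j}.$$
Then $\|\tilde P_j-P_j\|_1\le2e_j$. For $s\ge0$ and $0<\lambda\le1$, the definition of $\psi$ gives
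$$\psi(1/\lambda)-\psi(s/\lambda)=-\ln\max\{s,\lambda\}+(\lambda-s)_+/\lambda.$$
Take $\lambda=\lambda_j$ and $s=P_j(y)/R(y)$, and average over $y\sim R$. This shows that type $j$ contributes to $I$ the amount
$$\mathrm{KL}(R\|\tilde P_j)-\ln(1+e_j)+\frac{e_j}{\lambda_j}\ \ge\ \mathrm{KL}(R\|\tilde P_j)+\frac{W_je_j}{2\rho}.$$
Consequently,
$$\sum_j\mathrm{KL}(R\|\tilde P_j)\le I,\qquad\sum_jW_j\|\tilde P_j-P_j\|_1\le4\rho I.$$

Write $\tilde T=T_{\tilde P}$. The function $\bar U$ is $b$-Lipschitz, and $\ell_1$ distance is subadditive over products. So for every $n$,
$$|T_x^n\bar U(w)-\tilde T^n\bar U(w)|\le4bn\rho I.\tag{3}$$

Let $f=U-\tilde TU\ge0$, so that $\bar f=\bar U-\tilde T\bar U$. By (1) and (3),
$$\sum_{i=0}^{n-1}\tilde T^i\bar f(w)=\bar U(w)-\tilde T^n\bar U(w)\le b\gamma+bn\langle c(x),w\rangle+4bn\rho I.$$
Take $n=\lceil\sigma^3/(4I)\rceil$, or let $n\to\infty$ if $I=0$. Iterating Lemma 7 shows that every summand is at least $e^{-\sigma}\bar f(w)$. Since $\gamma/n\le4\rho I$,
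$$\bar f(w)\le be^\sigma\big(\langle c(x),w\rangle+8\rho I\big).$$
Finally, apply (3) with $n=1$. For $\sigma\le1/4$ we have $be^\sigma\le1+4\sigma$ and $8be^\sigma+4b\le22$, which gives the claim. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $s(w)$ be the number of types of positive weight, and define the nondecreasing function
$$\Phi(w)=2\sigma|w|+22\rho\Psi(w)+3\rho\,s(w)|w|.$$
We claim that
$$\bar U(w)\le(1+4\sigma)V_h(w)+\Phi(w)\quad\text{for all }h\text{ and }w.\tag{4}$$
We use induction on $h$ and, for fixed $h$, on the number of nonzero weights. The case $w=0$ is trivial. Note that $V_h$ is nondecreasing, being an infimum of nonnegative linear functions.

Suppose first that $w$ is not balanced. Obtain $w'$ by deleting a type with $0<W_j<2\rho|w|$. Then $\bar U(w)\le\bar U(w')+3\rho|w|$ and $\Phi(w')\le\Phi(w)-3\rho|w|$. So (4) for $w'$ implies (4) for $w$.

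Now suppose that $w$ is balanced. The value $V_h(w)$ is the infimum over three kinds of first move. We check (4) with the value of each move in place of $V_h(w)$.

- *Decide $z$.* The value is $\langle\ell(z),w\rangle\ge U(w)\ge\bar U(w)-2\sigma|w|$.
- *Write off a model $m$ with $w_m>0$.* The value is $w_m+V_h(w')$, where $w'$ deletes $m$. Use $\bar U(w)\le bw_m+\bar U(w')$ and (4) for $w'$.
- *Query $x$, if $h\ge1$.* The value is $\langle c(x),w\rangle+T_xV_{h-1}(w)$. Apply Lemma 8, and then (4) for $h-1$. An outcome never increases $s(w)$, so
$$T_x\Phi(w)+22\rho\big(\Psi(w)-T_x\Psi(w)\big)\le\Phi(w).$$

This proves (4). For a prior $u$ we have $V_H(u)\le1$, so (2) and (4) give
$$U(u)\le V_H(u)+\sigma\big(33+22\ln(1/\sigma)\big).$$
Choose $\sigma$ of order $\varepsilon/\log(2/\varepsilon)$ so that the last term is less than $\varepsilon$, and put $C_\varepsilon=\sigma^{-4}$. ∎

*Proof of Corollary 3.* Let $v\le1$ be the sequential optimum. Procedures of bounded length approach it. Multiply all losses and prices by $\varepsilon$, and apply Theorem 2 with accuracy $\varepsilon^2/2$. This gives a procedure whose expected capped cost is at most $\varepsilon v+\varepsilon^2$.

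Stop it, with an arbitrary decision, before any round that would bring its scaled query and round prices above $1$. It now uses at most $1/\gamma$ rounds. On every run, its scaled loss plus price is at most $1+\varepsilon$ times the capped cost of the original run. Its unscaled expected cost is therefore at most $(1+\varepsilon)(v+\varepsilon)\le v+3\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix B Proof for Shortlist-and-Plan

### B.1 Comparing Simulated Runs

Define $F_b(m,a)=\mathbb E_bS_H(m,a)$. It measures how well the queries simulated under $b$ separate $a$ from $m$. We use the Le Cam distance $L$ and Lemmas 13 and 14 from Appendix D.

**Lemma 9.** *All models $m,a,b$ satisfy:*

*(a) $L(\mathbb P_m,\mathbb P_a)\le36\Delta(m,a)$, and hence $\mathrm{TV}(\mathbb P_m,\mathbb P_a)\le6\sqrt{\Delta(m,a)}$;*

*(b) $\Delta(m,a)\le3F_b(m,a)+5\Delta(m,b)$;*

*(c) $\Delta(m,a)\le6F_b(m,a)+6F_a(m,b)$.*

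*Proof.* (a) Apply Lemma 14, stopping at the first $h$ with $S_h(m,a)>\theta$. The sum before the stop has mean at most $\Delta(m,a)$. The stop occurs with probability at most $\Delta(m,a)/\theta$. Finally, $4+2/\theta=36$.

(b) Apply Lemma 13 to $\min\{\theta,S_H(m,a)\}$ under $\mathbb P_m$ and $\mathbb P_b$, and use (a).

(c) Write $A_h=S_h(m,a)$ and $B_h=S_h(m,b)$. Let $\tau$ be the first $h$ with $A_h+B_h>\theta$, or $H+1$ if there is none. Put $Z=\mathbb E_m\min\{\theta,A_H+B_H\}$. Then
$$\Delta(m,a)\le Z\le\mathbb E_m\min\{\theta,A_{\tau\wedge H}\}+\mathbb E_m\min\{\theta,B_{\tau\wedge H}\}.$$
Both integrands are functions of the stopped transcript. Using Lemmas 13 and 14, change the measure to $b$ in the first term and to $a$ in the second:
$$Z\le3F_b(m,a)+3F_a(m,b)+8\theta\,\mathbb E_m[B_{\tau-1}+A_{\tau-1}].$$
The last term is at most $Z/2$. ∎

### B.2 The Shortlist Contains a Close Model

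**Lemma 10.** *Under every true model $m$, we have $\Delta(m,a(m))\le\eta$ with probability at least $1-2\varepsilon$.*

*Proof.* Rescale the weights so that $w_i(m)=1$ for all $i$. Define
$$\mathcal F=\{a:\Delta(m,a)>\eta\}\ \subseteq\ \mathcal G=\{a:\Delta(m,a)>\eta/10\}.$$
Condition on the history before round $i$. Let $\pi$ be the distribution proportional to $w_{i-1}$. Put $e(a)=\sum_b\pi(b)F_b(m,a)$ and $\beta=960/\eta$. The $n$ results of the round are independent, so
$$\mathbb E\,w_i(a)=w_{i-1}(a)\big(1-e(a)/H\big)^n\le w_{i-1}(a)\exp(-\beta e(a)).$$
In particular, no weight grows in expectation.

*Case 1: $\pi(\mathcal G)\le1/2$.* For $a\in\mathcal F$ and $b\notin\mathcal G$, Lemma 9(b) gives $F_b(m,a)\ge\eta/6$. Thus $e(a)\ge\eta/12$ on $\mathcal F$, and $\mathbb E\,w_i(\mathcal F)\le w_{i-1}(\mathcal F)/4$.

*Case 2: $\pi(\mathcal G)>1/2$.* Let $\mathcal G_s=\{a\in\mathcal G:e(a)\le s\}$. Symmetrizing and applying Lemma 9(c) gives
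$$s\,\pi(\mathcal G_s)\ge\frac12\sum_{a,b\in\mathcal G_s}\pi(a)\pi(b)\big(F_b(m,a)+F_a(m,b)\big)\ge\frac{\eta}{120}\pi(\mathcal G_s)^2.$$
So $\pi(\mathcal G_s)\le120s/\eta$, and
$$\sum_{a\in\mathcal G}\pi(a)\exp(-\beta e(a))=\int_0^\infty\beta e^{-\beta s}\pi(\mathcal G_s)\,ds\le\frac18.$$
Hence $\mathbb E\,w_i(\mathcal G)\le w_{i-1}(\mathcal G)/4$.

In both cases, the Cauchy–Schwarz inequality shows that $\sqrt{w_i(\mathcal F)w_i(\mathcal G)}$ at least halves in expectation. It starts at no more than $N$, and it dominates $w_i(\mathcal F)$. Therefore $\mathbb E\,w_J(\mathcal F)\le k\varepsilon$.

By Markov's inequality, $w_J(\mathcal F)\le k$ with probability at least $1-\varepsilon$. Since $m\notin\mathcal F$ has weight $1$, each draw in Step 3 then avoids $\mathcal F$ with probability at least $1/(k+1)$. The probability that all draws fall in $\mathcal F$ is at most $\varepsilon$. ∎

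### B.3 Proof of Theorem 4

Let $\mathbb A$ have $H=Q(\delta)$ queries and expected loss at most $\delta$. Fix a prior $u$, and let $u'$ be the posterior after Step 3.

**First**, we bound $V_H(u')$ in the surrogate problem. At the start, write off every $m$ with $\Delta(m,a(m))>\eta$. Then run $\mathbb A$, and write off a model just before its total price would exceed $1$.

For a model that is not written off at the start, the payment is at most
$$G_m=\ell_m(z)+2\min\{1,\ \varepsilon+S_H(m,a(m))/\varepsilon^2\}\in[0,3].$$
Since $\varepsilon^2\le\theta$, we have $\mathbb E_mG_m\le\delta+2\varepsilon+2\eta/\varepsilon^2=\delta+4\varepsilon$. In the surrogate problem the transcript has law $\mathbb P_{a(m)}$. By Lemma 9(a),
$$\mathbb E_{a(m)}G_m\le\delta+4\varepsilon+18\sqrt\eta\le\delta+13\varepsilon.$$
Averaging over Steps 1–3 and using Lemma 10, we get $\mathbb E\,V_H(u')\le\delta+15\varepsilon$. By Theorem 2, the procedure chosen in Step 5 has average capped cost at most $\delta+16\varepsilon$ in the surrogate problem, before it is cut off.

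**Next**, we return to the real problem. Consider a run of Step 5, with its cut-off. Let $Y_m=1$ if the sum of $d_x(m,a(m))$ over its queries exceeds $\varepsilon^2$, and let $Y_m=\ell_m(z)$ otherwise. Then $Y_m\ge\ell_m(z)$. Also, $Y_m$ is at most the capped cost of the uncut run, because that cost equals $1$ whenever the run is cut off or the sum exceeds $\varepsilon^2$.

The variable $Y_m$ is a function of the transcript stopped at the first query that takes the sum above $\varepsilon^2$. By Lemmas 13 and 14, the laws of this stopped transcript under $m$ and $a(m)$ are within total variation $2\varepsilon$. So the real Bayes loss of Algorithm 1 is at most $\delta+18\varepsilon$.

**Finally**, we remove the prior. Whatever $u$ is, Algorithm 1 uses at most
$$J+C_\varepsilon\lceil(k+1)\ln(1/\varepsilon)\rceil\ \text{ rounds}\qquad\text{and}\qquad Jn+H/\varepsilon\ \text{ queries}.$$
The vectors $(\mathbb E_m\ell_m)_m$ of randomized procedures with these budgets form a convex set. Suppose this set missed $\{v:\max_mv_m<\delta+19\varepsilon\}$. A separating hyperplane would then give a prior under which every such procedure has Bayes loss at least $\delta+19\varepsilon$, a contradiction. So one procedure has loss below $\delta+19\varepsilon$ under every model.

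Take $k=\min\{N,\lfloor r/D_\varepsilon\rfloor\}$ for a sufficiently large $D_\varepsilon=\mathrm{poly}(1/\varepsilon)$. If $r\ge C'_\varepsilon\log N$ with $C'_\varepsilon$ large enough, then $k\ge1$ and the number of rounds is at most $r$. The number of queries is at most $\mathrm{poly}(1/\varepsilon)(1+\log_+(N/r))H$. Replacing $\varepsilon$ by $\varepsilon/19$ completes the proof. ∎

## Appendix C Proof for Theorem 5

Let $t$ be a sufficiently large integer, and let $s\in\{2,t\}$. Set
$$H=tr,\qquad B=4t^4,\qquad q=t^2(6B)^{2t}.$$

### C.1 The Coloring, the Keys and the Problem

Consider the tree whose nodes at level $h\in[H]$ are the strings in $[B]^{h-1}$. Let $\varphi$ assign a color in $[q]$ to each node.

Let $\mathcal C=(\mathcal C_1,\dots,\mathcal C_H)$ be sets of at most $t$ colors each. A node at level $h$ is *marked* if its color lies in $\mathcal C_h$. It is *dense* if, for every $i\in[h]$, at least $i/t$ of the last $i$ nodes on the path from the root to it are marked. Let $\mathcal T(\mathcal C)$ consist of the dense nodes and their ancestors. This set grows when the sets $\mathcal C_h$ grow.

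**Lemma 11** (cf. [3]). *Some coloring $\varphi$ satisfies $|\mathcal T(\mathcal C)|\le4t^2H$ for every $\mathcal C$.*

*Proof.* We may assume that every $\mathcal C_h$ has exactly $t$ colors, so there are at most $q^{tH}$ choices of $\mathcal C$. Build $\mathcal T(\mathcal C)$ by adding the paths to its leaves one at a time. Each leaf is dense and adds a final segment of its path. So at least a $1/t$ fraction of the nodes of $\mathcal T(\mathcal C)$ are marked.

Choose $\varphi$ uniformly at random. There are at most $\binom{Bn}{n-1}\le(eB)^n$ subtrees with $n$ nodes that contain the root. For fixed $\mathcal C$, each has $n/t$ or more marked nodes with probability at most $2^n(t/q)^{n/t}$. Our choice of $q$ gives $2eB(t/q)^{1/t}\le q^{-1/(2t)}\le1/2$. The failure probability is therefore at most
$$q^{tH}\sum_{n>4t^2H}q^{-n/(2t)}\le2q^{-tH}<1.\qquad∎$$

Fix such a coloring.

**Keys.** A *key* is a function $\kappa:[q]\times[B]\to[s]$. Fix an indexed family of $s^{2t}$ keys with the following property.

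> (K) For any $i\le t+1$ distinct positions and any prescribed symbols there, the fraction of keys that match lies in $[(1-1/t)s^{-i},(1+1/t)s^{-i}]$.

Independent uniform keys satisfy (K) with positive probability when $t$ is large. There are $\exp(O(t^2\log t))$ conditions, and by the Chernoff bound each fails with probability at most $2\exp(-s^{t-1}/(3t^2))$.

**The problem.**

- A model is a pair $(h^*,\kappa)$ of a level and a key from the family. There are $rt\,s^{2t}$ models.
- A query is a pair $(h,c)\in[H]\times[q]$. Its outcome is $(y,b)$, where $y$ is uniform on $[B]$. If $h=h^*$, then $b=\kappa(c,y)$. Otherwise $b$ is an independent uniform symbol. We say that the query *probes* position $(c,y)$ at level $h$.
- A decision is a sequence $z=(y_h,b_h)_{h=1}^H$. It is *valid* if $b_{h^*}=\kappa(\varphi(y_{<h^*}),y_{h^*})$. The loss is $0$ for a valid decision and $1$ otherwise.

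A sequential procedure queries $(h,\varphi(y_{<h}))$ for $h=1,\dots,H$ and submits the outcomes. Its decision is always valid, so $Q(0)\le H$.

### C.2 Batched Procedures Cover Few Levels

Consider an $r$-round procedure with at most $tH/20$ queries. We use the uniform prior, so we may fix the seed. We may also assume that the budgets hold on every sequence of outcomes. In the *null run*, all outcomes are independent and uniform.

Call the first $t$ queries at each level *early*. A decision $z$ is *covered at level $h$* if an early query probed $(\varphi(y_{<h}),y_h)$ at level $h$.

**Lemma 12.** *In the null run, $\mathbb E\max_z\#\{h:z\text{ is covered at level }h\}\le3H/t$.*

*Proof.* Let $\mathcal C_h^j$ contain the colors of the early queries at level $h$ in rounds $1,\dots,j$, and put $\mathcal T_j=\mathcal T(\mathcal C^j)$. The tree $\mathcal T_j$ is determined before the outcomes of round $j$ are drawn, and $\mathcal T_j\subseteq\mathcal T_r$.

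Call an early query at level $h$ in round $j$ *lucky* if its outcome $y$ is the last letter of some node of $\mathcal T_j$ at level $h+1$. The conditional probability of this is at most the number of such nodes divided by $B$. Each level has at most $t$ early queries. So on every run these conditional probabilities sum to at most $t|\mathcal T_r|/B\le H/t$. The expected number of lucky queries is therefore at most $H/t$.

Now fix the run and a decision $z$, with path nodes $v_h=y_{<h}$. Let $h_j$ be the largest $h$ such that $v_h$ is dense for $\mathcal C^j$, or $0$ if there is none. Set $h_{r+1}=H$, so that $h_1\le\dots\le h_{r+1}$. We claim that for every $h>h_j$,
$$\#\{i\in(h_j,h]:v_i\text{ is marked for }\mathcal C^j\}\le(h-h_j)/t.\tag{5}$$
To see this, let $M(h)$ be the number of marked nodes among $v_1,\dots,v_h$, minus $h/t$. The node $v_h$ is dense exactly when $M(h)\ge M(i)$ for all $0\le i<h$. If $M(h)\ge M(h_j)$ for some $h>h_j$, the first such $v_h$ would be dense. This contradicts the choice of $h_j$, and proves (5).

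Suppose level $h$ is covered by a query from round $j$. There are three cases.

- If $h<h_j$, then $v_{h+1}\in\mathcal T_j$, so the query is lucky.
- The case $h=h_j$ accounts for at most $r=H/t$ levels.
- If $h>h_j$, let $i\in\{j,\dots,r\}$ be the largest index with $h_i<h$. Then $h\in(h_i,h_{i+1}]$, and $v_h$ is marked for $\mathcal C^i$. By (5), there are at most $\sum_i(h_{i+1}-h_i)/t\le H/t$ such levels.

So every $z$ is covered at no more than $2H/t$ levels plus the number of lucky queries. ∎

### C.3 Completing the Proof

Call a level *regular* in a transcript if it receives at most $t$ queries and they probe distinct positions. At most $H/20$ levels receive more than $t$ queries. At any given level, two early queries probe the same position with probability at most $t^2/B\le1/t$. So in the null run, a uniformly random level is regular with probability at least $19/20-1/t$.

Let $D$ be a transcript with null probability $P_0(D)$. Suppose level $h$ is regular in $D$ and receives $i$ queries. Under model $(h,\kappa)$, the probability of $D$ is $s^iP_0(D)$ if $\kappa$ matches the $i$ observed symbols, and $0$ otherwise. Average over $\kappa$ and apply (K). Conditionally on $h^*=h$, we obtain two facts:

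- The probability of $D$ lies between $(1-1/t)P_0(D)$ and $(1+1/t)P_0(D)$.
- If $z$ is not covered at level $h$, the probability that $D$ occurs and $z$ is valid is at most $(1+1/t)P_0(D)/s$. This is because validity prescribes the key at one further position.

Sum over $D$, average over $h$, and apply Lemma 12. For the real run, and for any decision $z(D)$ determined by the transcript, we get
$$\Pr[h^*\text{ is not regular}]\le\frac1{20}+\frac2t,\tag{6}$$
$$\Pr[h^*\text{ is regular and }z(D)\text{ is valid}]\le\Big(1+\frac1t\Big)\Big(\frac3t+\frac1s\Big).\tag{7}$$

**Part (a).** Take $s=2$. By (6) and (7), the procedure succeeds with probability at most $11/20+O(1/t)<2/3$. Hence
$$Q_r(1/3)>tH/20\ge(t/20)\,Q(0).$$
Choose the largest $t$ with $rt4^t\le N$. Then $t=\Theta(\log(N/r))$, and $t$ is sufficiently large when $N/r\ge C$.

**Part (b).** Take $s=t$, and change the goal to identifying the model. For each sequence $z$, add a *check* query. If $z$ is valid, the check returns the name of the model with probability $1/H$. In all other cases it returns $\bot$. A sequential procedure builds a valid $z$ and checks it $2H$ times. It fails with probability at most $e^{-2}$, so $Q(1/4)\le3H$.

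Take an $r$-round procedure with at most $tH/20$ queries. Consider the modified run in which every check is answered by $\bot$. It can be coupled to agree with the real run unless one of its checks would have returned the name. Bounds (6) and (7) apply to the modified run.

Apply (7) to each check in turn. The probability that $h^*$ is regular and some check would have returned the name is at most
$$\frac{tH}{20}\cdot\frac1H\cdot\Big(1+\frac1t\Big)\frac4t=\frac15\Big(1+\frac1t\Big).$$
The probability that $h^*$ is regular and the modified run names the right model is at most $\sum_DP_0(D)s^t/(Hs^{2t})\le s^{-t}$.

Together with (6), the success probability is at most $1/4+O(1/t)<2/3$. Hence $Q_r(1/3)>(t/60)\,Q(1/4)$. The largest $t$ with $rt^{2t+1}\le N$ is of order $\log(N/r)/\log\log(N/r)$. ∎

## Appendix D Auxiliary Results

The Le Cam distance is $L(P,Q)=\frac12\sum(P-Q)^2/(P+Q)$. Sums become integrals when a transcript contains a continuous seed.

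**Lemma 13.** *We have $\mathrm{TV}(P,Q)^2\le L(P,Q)$. If $0\le g\le\theta$, then $\mathbb E_Pg\le3\mathbb E_Qg+2\theta L(P,Q)$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. The second follows from the pointwise bound $P\le3Q+(P-Q)^2/(P+Q)$. ∎

**Lemma 14.** *Consider a procedure with at most $n$ queries, listed in order. Let $\tau$ be a stopping index that is decided after query $x_\tau$ is chosen and before its outcome is seen, with $\tau=n+1$ if no stop occurs. Let $\mathbb P_m^\tau$ be the law under $m$ of the transcript up to the stop, or of the whole transcript if no stop occurs. With $E=\mathbb E_m\sum_{h<\tau}d_{x_h}(m,a)$,*
$$L(\mathbb P_m^\tau,\mathbb P_a^\tau)\le4E,\qquad L(\mathbb P_m,\mathbb P_a)\le4E+2\,\mathbb P_m(\tau\le n).$$

*Proof.* For any $P$ and $Q$, we have $L(P,Q)=2\,\mathbb E_P[P/(P+Q)]-1$. Let $\lambda$ be the running posterior probability of $m$ under the uniform prior on $\{m,a\}$. It starts at $1/2$ and changes only when an outcome is seen. Each distance in the lemma is thus twice the expected increase of $\lambda$ under $m$.

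Consider a query $x$ with outcome laws $p$ under $m$ and $p'$ under $a$. If $0<\lambda<1$, the expected increase is
$$\lambda(1-\lambda)^2\sum_y\frac{(p-p')^2}{\lambda p+(1-\lambda)p'}\le\sum_y\big(\sqrt p-\sqrt{p'}\big)^2=2d_x(m,a).$$
Here we used $\lambda(1-\lambda)(\sqrt p+\sqrt{p'})^2\le\lambda p+(1-\lambda)p'$, which follows from the Cauchy–Schwarz inequality. If $\lambda=1$, the increase is zero. Summing over $h<\tau$ proves the first bound. After a stop, $\lambda$ can increase by at most $1$, which proves the second. ∎
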